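# Euclidean Projection onto Tree Factors via Minimum-Cost Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In AD³, a hard constraint factor must repeatedly compute a Euclidean projection onto its marginal polytope. For the tree factor of non-projective dependency parsing, this is the arborescence polytope, and general cutting plane methods take about $m^3$ operations on a graph with $n$ nodes and $m$ arcs. We give a randomized algorithm that returns a point of the polytope within distance $\epsilon$ of the projection in time $(mn)^{1+o(1)}\log^{O(1)}(W/\epsilon)$, where $W$ bounds the scores. On complete graphs this lowers the exponent of $n$ from 6 to 3. The result extends to spanning trees with prescribed numbers of edges in disjoint groups, given one such tree. The algorithm also lists spanning trees whose weighted average is its output, a task that can require $\Omega(mn)$ time when $\epsilon\le 1/m$. The same tools find a largest common forest of two graphs (unweighted graphic matroid intersection) in time $m^{1+o(1)}$.

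## 1 Introduction

Many structured prediction models contain factors with exponentially many configurations, the best of which is found by a combinatorial algorithm. A standard example is the tree factor in non-projective dependency parsing. Its configurations are the arborescences of a directed graph with $n$ nodes and $m$ candidate arcs, and its MAP problem takes $O(m+n\log n)$ time (Gabow et al., 1986).

The AD³ algorithm of Martins et al. (2012) asks more of a factor: it must project a point onto its marginal polytope. SparseMAP is built on the same operation (Niculae et al., 2018). Martins et al. showed that projecting costs about as much as MAP for several logic factors. For combinatorial factors they proposed an active set method and established finite termination. That method is a form of Wolfe's algorithm, which can take exponentially many steps on general polytopes (De Loera et al., 2020; Disser and Mosis, 2026).

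The alternatives with guarantees are slow. Frank–Wolfe reaches distance $\epsilon$ from the projection after $O(n/\epsilon^2)$ MAP calls. Cutting plane methods depend only logarithmically on $\epsilon$, but take about $m^3$ operations (Lee et al., 2015; Jiang et al., 2020). For a sentence with all arcs present, that is $n^6$.

In this paper we reduce the projection to minimum-cost flows. Our main contributions are:

- We show that the exchanges available to a spanning tree are captured, up to a factor $O(\log^2 n)$, by flow networks of nearly linear total size.
- We give a combinatorial procedure that shortens a convex combination of spanning trees in nearly linear time.
- We obtain a randomized $(mn)^{1+o(1)}\log^{O(1)}(W/\epsilon)$ algorithm for projecting onto a tree factor to accuracy $\epsilon$, for scores bounded by $W$ (Theorem 1). On complete graphs, the exponent is that of marginal inference by the matrix-tree theorem with Gaussian elimination.
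- As a by-product, we solve unweighted graphic matroid intersection in time $m^{1+o(1)}$ (Theorem 8). The best earlier bound known to us is $m\sqrt n$, up to logarithmic factors.

These are worst-case results with large hidden factors, and we report no experiments. We also do not reach the nearly linear cost of MAP for the projection.

Section 2 gives background and states the main theorem. Sections 3–5 develop its three ingredients, which Section 6 assembles. Section 7 treats common forests. Related work is discussed in Section 8, and Section 9 concludes.

## 2 Background

### 2.1 Tree Factors

Let $G=(V,E)$ be a connected loopless multigraph with $n\ge2$ nodes and $m$ edges. We identify edge sets with their indicator vectors and write $z(F)=\sum_{e\in F}z_e$. The *rank* $r(F)$ is the size of a largest forest in $F$.

A *tree factor* is given by a partition of $E$ into *groups* $E_1,\dots,E_q$ and by positive integers $n_1,\dots,n_q$. It accepts the spanning trees that have exactly $n_i$ edges in each $E_i$. We assume there is at least one, so $q<n$. By the matroid intersection theorem (Edmonds, 1970), its marginal polytope is

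$$\mathcal Z=\{\,y\in\operatorname{conv}\{\text{spanning trees of }G\}\ \mid\ y(E_i)=n_i\ \text{ for all } i\,\}.\tag{1}$$

To obtain the parsing factor, delete the arcs entering the root, group the other arcs by the node they enter, and set every $n_i=1$. The accepted trees are then exactly the arborescences. Parallel edges allow labeled arcs.

A *mixture* is a list of spanning trees with positive weights summing to one. It is *feasible* if its mean lies in $\mathcal Z$. By (1), this only requires the group counts to be right on average. A mixture has *$B$ bits* if its weights are multiples of $2^{-B}$.

### 2.2 The AD³ Subproblem

For a hard constraint factor on binary variables, the AD³ subproblem is a projection (Martins et al., 2012, Section 5.3):

$$\text{minimize } f(y):=\tfrac12\|y-a\|^2\quad\text{with respect to } y\in\mathcal Z.$$

Let $y^*$ be its solution, and let $\operatorname{gap}(y):=f(y)-f(y^*)$. By strong convexity,

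$$\|y-y^*\|^2\le 2\operatorname{gap}(y)\qquad\text{for all } y\in\mathcal Z.\tag{2}$$

**Theorem 1.** *There is a randomized algorithm that takes a tree factor, one tree accepted by it, a vector $a$ with $\|a\|_\infty\le W$ (where $W\ge1$), and $\epsilon\in(0,\frac12]$. It runs in time*

$$(mn)^{1+o(1)}\log^{O(1)}(W/\epsilon)$$

*and returns a feasible mixture of $m\log^{O(1)}(mW/\epsilon)$ spanning trees. With probability at least $1-\epsilon/m$, the mean $y$ of this mixture satisfies $\|y-y^*\|\le\epsilon$.*

For arborescences, the initial tree comes from a graph search.

Throughout, $L$ is the least power of two that is at least $\log_2(mW/\epsilon)$ and at least a sufficiently large absolute constant. The notation $\tilde O(\cdot)$ hides fixed powers of $L$.

### 2.3 Tools

We use four known facts.

**(T1) Sums of base polytopes** (Edmonds, 1970; Schrijver, 2003). For a submodular function $\kappa$ with $\kappa(\emptyset)=0$, the base polytope is the set of $z$ with $z(E)=\kappa(E)$ and $z(F)\le\kappa(F)$ for all $F$. The base polytope of a sum of such functions is the Minkowski sum of their base polytopes.

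**(T2) Multiple exchange** (Greene, 1973). If $T,T'$ are spanning trees and $X\subseteq T'\setminus T$, then there is $Y\subseteq T\setminus T'$ such that $T+X-Y$ and $T'-X+Y$ are both spanning trees.

**(T3) Fast single exchange.** Store $T,T'$ as dynamic trees (Sleator and Tarjan, 1983). Given $e\in T\setminus T'$, one finds in amortized time $O(\log^2n)$ a *partner* $e'\in T'\setminus T$ such that $T-e+e'$ and $T'+e-e'$ are spanning trees. It suffices to binary search the $T'$-path between the ends of $e$ for an edge joining the two components of $T-e$.

**(T4) Flows** (Chen et al., 2022; van den Brand et al., 2023). In a network with $S$ arcs and $b$-bit integer data, an integral minimum-cost flow can be computed deterministically in time $S^{1+o(1)}b^{O(1)}$.

## 3 Tree Exchanges as Flows

### 3.1 A Single Tree

Fix a spanning tree $T$, a set $A\subseteq E$ of edges that may be inserted, and an integer $h\ge\log_2n$.

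We use the centroid decomposition of $T$. The only *piece* of level 1 is $V$. Removing a centroid from a piece splits it into subtrees of at most half its size. These are its *branches*, and they are the pieces of the next level. Pieces with at least two nodes have level at most $h$. We label the branches of each piece with distinct $h$-bit strings.

There is one *gadget* for each level $\ell\le h$, bit position $i\le h$ and bit value $\beta$, so $2h^2$ in total. In this gadget, a node is *loose* if it lies in a branch of a level-$\ell$ piece and the label of that branch has $i$th bit $\beta$. For a loose node $x$, let $\pi(x)$ be its neighbor in $T$ toward the centroid of the piece.

The gadget has a *terminal* for each edge of $T\cup A$, two internal nodes $x^-,x^+$ for each loose $x$, and the following arcs:

- an arc $x^-\to x^+$, and an arc $x^+\to\pi(x)^-$ if $\pi(x)$ is loose;
- an *exit arc* from $x^+$ to the terminal of the tree edge $x\pi(x)$;
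- an *entry arc* from terminal $e$ to $u^-$, for each $e\in A\setminus T$ whose two ends lie in one level-$\ell$ piece and whose only loose end is $u$.

A gadget has $O(n+|A|)$ arcs. A *flow of weight $w$* puts a value in $[0,w]$ on each arc and is conserved at the internal nodes. Its *effect* $z\in\mathbb R^E$ is the net outflow of the terminals.

**Proposition 2 (Gadgets).**

1. *If $z$ is the effect of an integral flow of weight 1 in one gadget, then $T+z$ is a spanning tree.*
2. *For every spanning tree $T'\subseteq T\cup A$, there are flows of weight 1, one in each gadget, whose effects sum to $T'-T$.*

*Proof.* 1. The flow consists of internally disjoint paths. Each enters through a new edge $uv$, where $u$ is loose and $v$ is not. It then climbs from $u$ to some node $x$ and removes the edge $x\pi(x)$.

In each level-$\ell$ piece, let every node other than the centroid point toward the centroid. For each path, reverse the pointers between $u$ and $x$, and let $u$ point to $v$. The pointers now use exactly the edges of $T+z$ in the piece.

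Nodes that are not loose reach the centroid as before. A loose node climbs until it meets the centroid or one of the paths. In the second case it descends to $u$ and moves to $v$, which is not loose. So each piece is again spanned by a tree, and $T+z$ is a spanning tree.

2. Let $X_P$ be the set of edges of $T'\setminus T$ for which $P$ is the smallest piece containing both ends. Apply (T2) to these sets one after another, keeping $T$ fixed and replacing $T'$ by $T'-X_P+Y_P$ each time. This partitions $T\setminus T'$ into sets $Y_P$ such that every $T+X_P-Y_P$ is a spanning tree.

Such a tree has at most $|P|-1$ edges inside $P$. Hence $Y_P$ lies inside $P$, and $T[P]+X_P-Y_P$ is a spanning tree of $P$. Root this tree at the centroid $c$ of $P$.

Each component $K$ of $T[P]-Y_P$ with $c\notin K$ is left, in the direction of $c$, by exactly one edge $e_K\in X_P$. Let $u_K\in K$ be the end of $e_K$ in $K$, and let $x_K$ be the node of $K$ closest to $c$ in $T$. The maps $K\mapsto e_K$ and $K\mapsto x_K\pi(x_K)$ are bijections onto $X_P$ and $Y_P$. The path from $u_K$ up to $x_K$ stays in $K$, so all these paths at a given level are disjoint.

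The other end of $e_K$ is either $c$ or a node in a different branch. Therefore some gadget of this level has an entry arc from $e_K$ to $u_K^-$. We route the path of $K$ in that gadget. ∎

### 3.2 A Mixture of Trees

An *offer* is a triple $(T,A,w)$. It permits a weight $w$ of the tree $T$ in a mixture to take in edges from $A$. Its *size* is $n+|A|$. A family of offers is *admissible* if the offers made to each tree have total weight at most the weight of that tree.

For edge sets $F,X,Y$, define the rank increase

$$\iota_F(X,Y):=r\big((X\cup Y)\cap F\big)-r(X\cap F).$$

The *capacity* of a family of offers is

$$\kappa(F):=\sum_{(T,A,w)}w\,\iota_F(T,A).$$

**Proposition 3 (Improvement step).** *Consider a feasible mixture of $\tilde O(m)$ trees with mean $y$, and an admissible family of $\tilde O(m)$ offers of total size $\tilde O(mn)$. Suppose that all weights have $B=\tilde O(1)$ bits and that $a$ has $O(L)$ bits. In time $\tilde O((mn)^{1+o(1)})$ we can compute a feasible mixture with $\tilde O(m)$ trees and $B+O(L)$ bits, whose mean $y'$ has the following property. If $\lambda\in(0,1]$ and*

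$$\lambda\,(y^*-y)(F)\le\kappa(F)\quad\text{for all }F\subseteq E,$$

*then*

$$\operatorname{gap}(y')\le\Big(1-\frac{\lambda}{2L^2}\Big)\operatorname{gap}(y)+m2^{-8L}.$$

*Proof.* Take $h=L$. For each offer $(T,A,w)$, build its $2L^2$ gadgets, each with weight $w/(2L^2)$. All gadgets share one terminal per edge of $G$. Add a node for each group, and let it send a net amount $z_e\in[-1,1]$ to the terminal of each of its edges. A circulation in this network is a collection of gadget flows whose total effect $z$ satisfies $z(E_i)=0$ for all $i$.

Let $\psi$ be the piecewise linear interpolant of $t^2/2$ at $0$ and at $\pm2^{-i}$, for $0\le i\le4L$. On $[-1,1]$,

$$t^2/2\le\psi(t)\le t^2+2^{-8L}.$$

Give the circulation the cost $\sum_e\big[(y_e-a_e)z_e+\psi(z_e)\big]$. Each term is convex and is represented by $O(L)$ parallel arcs. After scaling the data to integers, (T4) gives an optimal circulation, with effect $z$. Appendix A converts it into a mixture of $\tilde O(m)$ trees with mean $y'=y+z$. This mixture is feasible by (1).

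Write $\Delta=y^*-y$ and $\gamma=\lambda/(2L^2)\le\frac12$. The base polytope of $F\mapsto\iota_F(T,A)$ is the spanning tree polytope of $T\cup A$, translated by $-T$. Since $\Delta(E)=\kappa(E)=0$, (T1) writes $\lambda\Delta$ as a sum, over the offers, of vectors $w(x-T)$, where $x$ is an average of spanning trees in $T\cup A$. By Proposition 2, $\gamma\Delta$ is then the effect of a circulation. Optimality gives

$$f(y')-f(y)\le\gamma\langle y-a,\Delta\rangle+\gamma^2\|\Delta\|^2+m2^{-8L}\le-\gamma\operatorname{gap}(y)+m2^{-8L}.\qquad∎$$

## 4 Merging Trees

Each improvement step multiplies the number of trees by a polylogarithmic factor, so the list must be shortened between steps. The next procedure does this while exactly preserving any chosen system of group counts.

**Proposition 4 (Merging).** *Let $E$ be partitioned into $p$ classes, and let $k\ge1$. Consider a $B$-bit mixture of $N$ trees with mean $y$. In time $O(N(B+1)n\log^2n)$ we can compute a random $B$-bit mixture of at most $k+4p(B+1)$ trees, whose mean $x$ satisfies*

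$$x(C)=y(C)\ \text{ for every class }C,\qquad \mathbb E\,x=y,\qquad\mathbb E\|x-y\|^2\le 2n/k.$$

*Proof.* Expand the weights in binary, so that every entry of the list has a weight that is a power of two. Process the weights $\omega\le1/k$ in increasing order.

Pair up the entries of weight $\omega$, and call a pair *active* while its two trees differ. As long as at least $2p$ pairs are active, perform the following round.

Each active pair $(T,T')$ proposes an edge $e\in T\setminus T'$ and its partner $e'$ from (T3). The proposal can be executed in two ways: replace $T'$ by $T'+e-e'$, or replace $T$ by $T-e+e'$. Both ways reduce $|T\setminus T'|$ by one. They change the mean by $\omega(e-e')$ and $-\omega(e-e')$, respectively.

View each proposal as a link between the classes of $e$ and $e'$. Decompose this multigraph into edge-disjoint simple cycles, including loops and two-cycles, and a forest. Orient each cycle by an independent fair coin. Execute each proposal on the cycle so that it lowers its edge in the tail class and raises its edge in the head class.

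Each class on a cycle gains $\omega$ and loses $\omega$, so the class sums do not change. Each pair makes only one proposal, so all trees remain spanning trees. The forest has fewer than $p$ links, so at least half of the proposals are executed. A pair undergoes fewer than $n$ executions in total, and the round costs $O(\log^2 n)$ per execution.

When the rounds stop, replace each inactive pair by one tree of weight $2\omega$. Fewer than $4p$ entries of weight $\omega$ remain, and fewer than $k$ entries can have weight above $1/k$. At most $2N$ entries are ever processed at one weight. This proves the bounds on length and time.

The mean evolves as a martingale, with one step for each cycle. A cycle of $t$ proposals contributes an increment of squared norm at most $2t\omega^2$. At weight $\omega$ there are at most $1/(2\omega)$ pairs, so their total contribution is at most $n\omega$. Summing over the powers of two $\omega\le1/k$ gives $2n/k$. ∎

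We use Proposition 4 in two ways.

- **Compression.** With singleton classes and $k=1$, the mean is unchanged and $O(m(B+1))$ trees remain.
- **Thinning.** With the groups $E_i$ as classes, feasibility is preserved and $k+O(n(B+1))$ trees remain.

## 5 Offering Few Edges to Each Tree

### 5.1 The Cost of Offering Everything

If every tree is offered all of $E$, then Proposition 3 applies with $\lambda=1$. However, there are about $m$ trees, so the network has about $m^2$ arcs.

To do better, we use (2): few coordinates of $y^*-y$ can be large. Large coordinates will be absorbed by a short list of trees that are offered many edges. Small coordinates will be absorbed by longer lists of trees that are offered fewer edges. The trees will also be offered one another's edges, so that an insertion made in one tree can be passed on to another.

### 5.2 Construction

A *panel* of length $M$ for a mixture is a sequence of $M$ of its trees, in which a tree of weight $w$ appears at most $2Mw$ times. A panel exists whenever $M$ is at least the number of trees, because then $\sum\lfloor2Mw\rfloor\ge M$.

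A *net* for $\rho\in[0,1]^E$ is a sequence of edge sets with two properties. Their average size is at most $2\|\rho\|_1$, and each $D\subseteq E$ meets at least a fraction $\frac14\min\{1,\rho(D)\}$ of them.

**Proposition 5 (Nets).** *Let $\rho\in[2^{-j},1]^E$ for an integer $j\ge0$, and let $M\ge128L2^j$. Draw $M$ sets, putting each edge $e$ into each set independently with probability $\rho_e$. These sets form a net with probability at least $1-2^{-4L}$.*

The proof is in Appendix B.

Let $J\ge0$ be the least integer with $2^J\ge m/n$, so that $J\le L$. Given $\delta>0$, for $0\le j\le J$ define

$$u_j:=\text{the least power of two that is at least }\min\{1,\,2\sqrt{\delta2^j}\}.$$

Consider a feasible mixture of the form

$$\nu=\Big(1-\sum_{j<J}\frac{u_j}{L}\Big)\mu+\sum_{j<J}\frac{u_j}{L}\,\mu_j,\tag{3}$$

where $\mu$ has $\tilde O(m)$ trees and $\mu_j$ has $\tilde O(n2^j)$ trees. Let $y$ be the mean of $\nu$. We choose:

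- for each $j<J$, a panel $(H^j_s)$ for $\mu_j$ and a net $(A^j_s)$ for the constant vector $2^{-j}\mathbf 1$, both of length $M_j=\tilde O(n2^j)$;
- a panel $(S_s)$ for $\nu$ and a net $(A_s)$ for $\rho:=\min\{\mathbf 1,\,y+2^{-J}\mathbf 1\}$, both of length $M=\tilde O(m)$, with $M\ge\max_jM_j$.

All lengths are powers of two, and $\log_2M\le2L$. Indices start at zero, and $s^{(i)}$ denotes $s$ with its $i$th bit flipped. The offers are:

1. Lay the trees of $\nu$ along $[0,1)$ as intervals with lengths equal to their weights, and cut at the multiples of $1/M$. A fragment of $T$ with length $w$ in the $s$th cell gives the offer $(T,S_s,w)$.
2. Each $S_s$ gets one offer of weight $1/M$ for each of the sets $S_{s^{(i)}}$ (all $i$), $A_s$, and $H^j_{s\bmod M_j}$ (all $j<J$).
3. Each $H^j_s$ gets one offer of weight $u_j/M_j$ for each of the sets $H^j_{s^{(i)}}$ (all $i$) and $A^j_s$.

There are $\tilde O(m)$ offers. Since $\|\rho\|_1\le2n$ and $M_j\,m2^{-j}=\tilde O(mn)$, their total size is $\tilde O(mn)$.

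A tree of weight $w$ in $\nu$ receives offers of total weight at most

$$w\,\big[1+2(3L+1)+2L(2L+1)\big]\le16L^2w.$$

So the family becomes admissible when all its weights are divided by $16L^2$.

### 5.3 Analysis

**Proposition 6 (Sufficient capacity).** *Suppose that $\|y^*-y\|^2\le4\delta$. Then the capacity of the offers above, before the division by $16L^2$, satisfies $(y^*-y)(F)\le128L\,\kappa(F)$ for all $F\subseteq E$.*

*Proof.* Fix $F$, and write $\iota=\iota_F$, $\kappa=\kappa(F)$ and $\Delta=y^*-y$. Monotonicity and submodularity of the rank give

$$\iota(X,Z)\le\iota(X,Y)+\iota(Y,Z).\tag{4}$$

**Step 1: independent pairs.** Let $s,t$ be independent uniform indices. Move from $s$ to $t$ by correcting one bit at a time. Every intermediate index is uniform, so (4) gives

$$\mathbb E\,\iota(S_s,S_t)\le\sum_i\mathbb E\,\iota(S_s,S_{s^{(i)}}).$$

A uniform point of $[0,1)$ selects a tree $T\sim\nu$ together with a uniform cell $s$. For any edge sets $X_t$,

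$$\iota(T,X_t)\le\iota(T,S_s)+\iota(S_s,S_t)+\iota(S_t,X_t).$$

Take $X_t=A_t$ or $X_t=H^j_{t\bmod M_j}$. The expectations of the three terms are then bounded by the capacities of three disjoint subfamilies of offers. The same argument applies within the $j$th panel. With $T\sim\nu$, and with all indices uniform and independent, we get

$$\mathbb E\,\iota(T,A_t)\le\kappa,\qquad\mathbb E\,\iota(T,H^j_s)\le\kappa,\qquad u_j\,\mathbb E\,\iota(H^j_s,A^j_t)\le\kappa.\tag{5}$$

**Step 2: a fractional rank increase.** Let $T$ be a tree. For each component $K$ of $(V,T\cap F)$, let $D_K$ be the set of edges of $F$ with exactly one end in $K$. For $z\ge0$, define

$$\phi_T(z):=\sum_K\min\{1,z(D_K)\}.$$

This function is monotone and subadditive in $z$.

The quantity $\iota(T,X)$ is the rank of $X\cap F$ after contracting these components. It therefore lies between one half of, and all of, the number of components $K$ with $X\cap D_K\ne\emptyset$. This has three consequences.

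- (a) If a random set $X$ has marginals $z$, then $\mathbb E\,\iota(T,X)\le\phi_T(z)$.
- (b) If $X$ is a uniformly chosen member of a net for $z$, then $\phi_T(z)\le8\,\mathbb E\,\iota(T,X)$.
- (c) For trees $T,H$ and $z\in[0,1]^E$, we have $\phi_T(z)\le4\iota(T,H)+4\phi_H(z)$.

For (c), sample the edges of $X$ independently with probabilities $z$. Then $X$ meets each set $D$ with probability at least $\frac12\min\{1,z(D)\}$. So $\phi_T(z)\le4\,\mathbb E\,\iota(T,X)$, and we apply (4) and (a).

**Step 3: scales.** Put $\theta_j=u_j2^{-j}$. Then

$$\theta_0\ge\|\Delta\|_\infty,\qquad\theta_j/2\le\theta_{j+1}\le\theta_j,\qquad\theta_J\le2^{-J}.$$

For $j<J$, let $z^j$ keep the entries of $\Delta$ that lie in $(\theta_{j+1},\theta_j]$, with zeros elsewhere. Then $y^*\le\rho+\sum_{j<J}z^j$.

If $u_j<1$, then $u_j^2\ge4\delta2^j$, and so

$$\|z^j\|_1\le\frac{4\delta}{\theta_{j+1}}\le\frac{8\delta2^j}{u_j}\le2u_j.$$

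Thus $\min\{1,z^j(D)\}\le2u_j$ for every $D$, and this is also true when $u_j=1$. In addition, $z^j(D)\le u_j2^{-j}|D|$. Together these bounds give, for every tree $H$,

$$\phi_H(z^j)\le2u_j\,\phi_H(2^{-j}\mathbf 1).\tag{6}$$

**Step 4: conclusion.** Let $T^*$ be a random spanning tree with mean $y^*$, independent of $T\sim\nu$. We have $|T^*\cap F|-|T\cap F|\le\iota(T,T^*)$. By (a),

$$\Delta(F)\le\mathbb E\,\phi_T(y^*)\le\mathbb E\,\phi_T(\rho)+\sum_{j<J}\mathbb E\,\phi_T(z^j).$$

The first term is at most $8\kappa$, by (b) and (5). By (c), (6), (b) and (5),

$$\mathbb E\,\phi_T(z^j)\le4\,\mathbb E\,\iota(T,H^j_s)+8u_j\,\mathbb E\,\phi_{H^j_s}(2^{-j}\mathbf 1)\le68\kappa.$$

Hence $\Delta(F)\le(8+68J)\kappa\le128L\kappa$. ∎

## 6 The Projection Algorithm

Algorithm 1 combines the three ingredients. It uses $\gamma:=2^{-12}L^{-5}$.

> **Algorithm 1: Projection onto a Tree Factor**
>
> **Input:** scores $a$, accuracy $\epsilon$, an accepted tree $T_0$.
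>
> Round $a$ to multiples of $2^{-2L}$. Set $\mu:=T_0$ and $\delta:=8mW^2$.
>
> **While** $\delta>\epsilon^2/8$:
>
> 1. Compress $\mu$.
> 2. For each $j<J$, independently thin $\mu$ with $k_j=256\,n2^j/\gamma$ to obtain $\mu_j$, and form $\nu$ by (3). Do this $72L/\gamma$ times, and keep the $\nu$ whose mean has the least value of $f$.
> 3. Build the offers of Section 5.2, and divide their weights by $16L^2$.
> 4. Let $\mu$ be the result of the improvement step applied to $\nu$.
> 5. Set $\delta:=(1-\gamma/2)\delta$.
>
> **Output:** $\mu$ and its mean.

### 6.1 Convergence Analysis

*Proof of Theorem 1.* Projection is nonexpansive, so rounding $a$ moves $y^*$ by at most $\epsilon/2$. From now on, $f$ and $y^*$ refer to the rounded scores.

We show that the mean $y$ of $\mu$ satisfies $\operatorname{gap}(y)\le\delta$ throughout, with high probability. This holds initially.

In one trial of line 2, let $\bar y$ be the mean of $\nu$. It is feasible, and $\mathbb E\,\bar y=y$. Since $f$ is quadratic and $u_j^2\le16\delta2^j$, Proposition 4 gives

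$$\mathbb E\,f(\bar y)-f(y)=\tfrac12\,\mathbb E\|\bar y-y\|^2\le\sum_{j<J}\frac{u_j^2\,n}{L^2k_j}\le\frac{\gamma\delta}{16}.$$

By Markov's inequality, $\operatorname{gap}(\bar y)\le(1+\gamma/8)\delta$ with probability at least $\gamma/18$. So the best trial meets this bound except with probability $e^{-4L}$. In that case (2) gives $\|y^*-\bar y\|^2\le4\delta$.

If the sampled sequences are nets, Proposition 6 lets us apply Proposition 3 with $\lambda=1/(128L\cdot16L^2)$. Since $\lambda/(2L^2)=\gamma$, the new gap is at most

$$(1-\gamma)(1+\gamma/8)\delta+m2^{-8L}\le(1-\gamma/2)\delta.$$

Here we used $\delta>\epsilon^2/8$ and the fact that $L$ is large.

There are $O(L/\gamma)=O(L^6)$ iterations. By a union bound, the total failure probability is at most $2^{-L}\le\epsilon/m$. At the end, (2) gives $\|y-y^*\|\le\epsilon/2$.

Each iteration adds $O(L)$ bits to the weights, so $B=O(L^7)$ throughout. Line 1 resets the number of trees to $O(mL^7)$, and hence the hidden powers of $L$ do not grow between iterations. Lines 1–3 take time $\tilde O(mn)$, and line 4 takes time $\tilde O((mn)^{1+o(1)})$.

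If a sampled sequence exceeds its size bound, we stop and return $\mu$. With this rule, the running time and the feasibility of the output hold for every outcome of the coins. ∎

### 6.2 Use Within AD³

AD³ converges with inexact subproblem solutions when the errors are summable (Eckstein and Bertsekas, 1992). At iteration $t$, call Algorithm 1 with $\epsilon=(t+1)^{-2}$. The failure probabilities are summable, so almost surely only finitely many calls fail. The errors in the marginals are then summable as well.

### 6.3 Size of the Output

The active set method represents its solution as a list of trees. For this kind of output, the factor $mn$ in Theorem 1 cannot be avoided.

**Proposition 7.** *For all $\alpha,\beta\ge2$, there is an arborescence projection problem with $n=\alpha+\beta+1$ and $m=\alpha\beta+\alpha+\beta$ in which every mixture with mean within $1/m$ of $y^*$ has at least $m/4$ distinct trees.*

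*Proof.* Take node sets $X$ and $Y$ of sizes $\alpha$ and $\beta$. Give score 1 to an arc from the root to each node of $X$. Give score $1/(\alpha\beta)$ to every arc from $X$ to $Y$, and score $1-1/\beta$ to the arcs of a directed cycle on $Y$.

These scores are the marginals of the arborescence that uses one uniformly random arc from $X$ to $Y$ and then follows the cycle. So $y^*=a$. Every spanning tree contains an arc from $X$ to $Y$, and therefore has total weight at most $2/(\alpha\beta)\le4/m$ in the mixture. ∎

This bound does not apply to algorithms that return only the marginals.

## 7 Two Forest Factors

Suppose that two factors share all their variables, each requires the selected edges to form a forest in its own graph, and all scores are equal. The MAP problem is then unweighted graphic matroid intersection. Here we can round back to a single tree after each flow computation.

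**Theorem 8.** *Given two multigraphs $G_1,G_2$ with a common set $E$ of $m$ edges, a largest set that is a forest in both can be found deterministically in time $m^{1+o(1)}$.*

*Proof.* Discard edges that are loops in either graph, and discard isolated nodes. Add to each $G_i$ a spanning tree $D_i$ of new *dummy* edges. Every common forest extends to a spanning tree on each side by adding dummies.

Let $I$ be the current common forest, with extensions $T_1,T_2$, and let $I^*$ be optimal. Choose a power of two $h=O(\log m)$ that is large enough for both graphs, and put $\Gamma=2h^2$.

**Flow.** For each $T_i$, build its $\Gamma$ gadgets with weight 1 and with all edges offered. Reverse every arc on side 2, and identify the two terminals of each $e\in E$. Merge the terminals of $D_2$ into a source and those of $D_1$ into a sink.

Flow conservation says that the total effects on the two sides agree on $E$. The value of the flow is the sum of this common effect over $E$. By Proposition 2, the maximum value is at least $|I^*|-|I|$.

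An integral maximum flow thus gives $\Gamma$ spanning trees on each side. Each $e\in E$ has the same *count* (number of trees containing it) on both sides. These counts sum to at least $\Gamma|I|+|I^*|-|I|$.

**Halving.** Suppose there are $2k$ trees on each side, with equal counts on $E$ that sum to $\sigma$. We construct $k$ trees on each side, with equal counts that sum to $\lceil\sigma/2\rceil$.

Pair up the trees on each side. The *sites* are the edges of $E$ and the two sets $D_1,D_2$. Let $d_i$ be the total count of dummies on side $i$, and let $\tau_i=2k(|V(G_i)|-1)-2\lceil\sigma/2\rceil$, which is even. Define the *balance* of a site as follows:

- at $e\in E$, its count on side 1 minus its count on side 2;
- at $D_1$, the number $d_1-\tau_1$;
- at $D_2$, the number $\tau_2-d_2$.

An *occurrence* is a pair of trees together with an edge in their symmetric difference. The balance of a site always has the same parity as the number of occurrences at that site.

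Take any occurrence, and execute its exchange from (T3) in either direction, as in Proposition 4. This removes two occurrences. It changes the balance at the chosen site by a sign that we may choose, and the balance at the partner's site by the opposite sign.

We maintain the following invariant, which holds initially: either all balances are zero, or one is $+1$, one is $-1$, and the others are zero. In the first case, execute any exchange. In the second case, the site with balance $+1$ has an occurrence, by parity, and we execute it so as to lower that balance. Both actions preserve the invariant.

After $O(km)$ exchanges no occurrences remain. All balances are then even, and hence zero. The two trees in every pair coincide, and we keep one from each pair.

**Progress.** After $\log_2\Gamma$ halvings, we have a common forest of size at least $|I|+\lceil(|I^*|-|I|)/\Gamma\rceil$. So $O(\log^3m)$ phases reach the optimum. Each phase uses one maximum flow on $O(m\log^2m)$ arcs and nearly linear additional time. ∎

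## 8 Recent Related Work

The closest running time is due to Cen et al. (2025). They compute the ideal edge loads of an undirected graph, a particular point of its spanning tree polytope, in time $mn^{1+o(1)}$. Theorem 1 reaches a comparable bound, at high accuracy, for arbitrary scores and with the additional constraints that define arborescences. Gabow and Manu (1998) pack arborescences into given capacities in time $O(mn^3\log n)$.

Closest in method is the work of Axiotis et al. (2021). They minimize sums of submodular functions on small supports by approximating residual functions with graph cuts and refining iteratively. Proposition 3 follows this pattern. Their approximation loses a polynomial in the support size, whereas Proposition 2 loses a polylogarithm on an entire tree.

Several other ingredients have precedents:

- Cunningham (1984) worked with mixtures of bases.
- Gabow (1995) used centroids to represent exchange structures compactly.
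- Passing edges from one tree to the next appears in the cyclic scanning of Gabow and Westermann (1992).
- Proposition 4 combines swap rounding (Chekuri et al., 2010, 2021) with dependent rounding on cycles (Gandhi et al., 2006).
- The halving in Section 7 is a matroid analogue of Euler splitting (Gabow, 1976).

For graphic matroid intersection, bounds of order $m\sqrt n$, up to logarithmic factors, are due to Gabow and Xu (1989). Blikstad et al. (2023) obtained them through a general dynamic oracle framework.

## 9 Conclusions

We showed that the AD³ subproblem of a tree factor can be solved to accuracy $\epsilon$, with high probability, in time $(mn)^{1+o(1)}\log^{O(1)}(W/\epsilon)$. At accuracy $1/m$, this is almost optimal among methods that list the trees of their solution.

It remains open whether the marginals alone can be computed in time $m^{1+o(1)}\log^{O(1)}(W/\epsilon)$, which would make projection about as cheap as MAP. By Proposition 7, such an algorithm would have to represent its mixtures implicitly or avoid them. It is also open whether Theorem 8 extends to arbitrary scores, since our halving procedure controls the size of the forest but not its weight.

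## A From a Circulation to a Mixture

We complete the proof of Proposition 3. All amounts are measured in the unit that makes the capacities integral.

Call an arc *free* if its flow is strictly between its bounds. By optimality, every undirected cycle of free arcs has cost zero. Push flow around such cycles until the free arcs form a forest. With dynamic trees this takes nearly linear time, and it preserves integrality (Sleator and Tarjan, 1983).

For a gadget $g$, consider the signed flows that are supported on its free arcs and conserved at its internal nodes. Let $d_g$ be the dimension of this space. The total effect maps the direct sum of these spaces into $\mathbb R^E$. This map is injective, because an element of its kernel is a circulation on a forest. Hence

$$\sum_gd_g\le m.$$

Fix a gadget of weight $w$. At each node $u^-$, merge all entry arcs into one arc from outside. The merged flow $\xi$ has $O(n)$ arcs, and its values are still at most $w$. Its space of signed flows on free arcs has dimension at most $d_g$.

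By flow integrality, there is a 0/1 flow $\chi$ that equals 0 where $\xi=0$ and equals 1 where $\xi=w$. We find it by (T4) in time $n^{1+o(1)}$. Let $t\le w$ be the largest number such that $\xi-t\chi$ is a flow of weight $w-t$. This $t$ is a positive integer.

Arcs at a bound stay at a bound. If $t<w$, some free arc reaches a bound, and the signed flow $\xi-w\chi$ is nonzero on that arc. So the dimension drops. Repeating this step writes $\xi$ as a combination of at most $d_g+1$ integral flows, with integer weights that sum to $w$.

Lay these flows consecutively along $[0,w)$. Suppose that $k_u\ge1$ of the original entry arcs at $u^-$ carry flow. Assign to them, one after another and according to their amounts, the times at which the merged arc is in use. This adds at most $k_u-1$ breakpoints.

When $k_u\ge2$, all these arcs are free, and their differences give $k_u-1$ independent signed flows. Hence $\sum_u(k_u-1)\le d_g$. The gadget therefore yields at most $2d_g+1$ intervals, and each interval gives a spanning tree by Proposition 2.

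Any weight of the original mixture that is not covered by offers stays on its tree. The new mixture has mean $y+z$. Its length is at most the old length, plus the number of gadgets, plus $2m$, which is $\tilde O(m)$. The conversion takes time $\tilde O(mn^{1+o(1)})$. ∎

## B Proof of Proposition 5

A set $D$ with more than $2^j$ edges contains a subset $D'$ with $2^j$ edges, and $\rho(D')\ge1$. So it suffices to treat sets with $1\le|D|=d\le2^j$.

Each sampled set meets $D$ with probability at least

$$1-e^{-\rho(D)}\ge\tfrac12\min\{1,\rho(D)\}\ge\tfrac12\,d\,2^{-j}.$$

By the Chernoff bound, the number of sets meeting $D$ falls below half its mean with probability at most $e^{-Md2^{-j}/16}\le e^{-8Ld}$. There are at most $m^d\le2^{Ld}$ choices of $D$.

The total size of the sampled sets has mean $M\|\rho\|_1\ge128L$. It exceeds twice this mean with probability at most $e^{-128L/3}$. All these failure probabilities sum to less than $2^{-4L}$.

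To sample in time nearly linear in the output, treat one edge at a time, and skip to the next set containing it by drawing a geometric random variable. ∎
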